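\documentclass[9pt]{IEEEtran}
\usepackage{amsmath,amsfonts,algorithmic,algorithm,cite}
\newtheorem{remark}{\bf \ \ Remark}
\newtheorem{theorem}{\bf \ \ Theorem}
\newtheorem{lemma}{\bf \ \ Lemma}
\newtheorem{assumption}{\bf \ \ Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\begin{document}
\title{Exact Cooperative Output Tracking by Stabilizing Policy Iteration: A Sharp Step-Size Condition and Iteration Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper strengthens the cooperative optimal output tracking (COOT) theorem of Li and Dong for unknown discrete-time multi-agent systems. Their stabilizing policy iteration (SPI) alternates one policy improvement with one increase of a scaling coefficient. It delivers a controller only if the coefficient reaches one, which was left unproved. First, for stabilizable plants, positive definite weights and exact policy evaluation, we bound the sum of the relative optimality gaps of SPI uniformly over all admissible step-sizes, including those arbitrarily close to the stability boundary. Then, we prove that SPI terminates on every such problem if and only if the fractions of the admissible interval that it uses have a divergent sum. For fractions bounded below and fixed dimension, the iteration count is at most linear in the normalized optimal cost, up to logarithms, and linear growth is unavoidable for the two explicit schemes of Li and Dong. Finally, with noise-free data, the usual transmission-zero condition and a spanning tree, we obtain zero asymptotic tracking error and a certified $(1+\varepsilon)$-optimal cost. An agent with $n$ states and $m$ inputs uses at most $n+m$ transitions, and the leader may be unstable.
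\end{abstract}

\section{Introduction}
Reinforcement learning computes optimal controllers from measured trajectories when no model is available \cite{lewis}. For linear quadratic problems its basic tools are value iteration and policy iteration (PI) \cite{hewer}, often implemented as $Q$-learning \cite{lopez}. Together with output regulation theory \cite{huang04} and distributed observers \cite{huang17}, these tools have been used for cooperative optimal output tracking (COOT) and regulation of multi-agent systems \cite{gao,jiang,lidong}, and recently for output-feedback designs \cite{linhuang}.

PI must be given a stabilizing gain. Such a gain can be found by a deadbeat design \cite{lopez}, by finite-horizon problems \cite{wuzhu}, or by deforming a stable virtual system into the actual one \cite{lamperski,chen}. In \cite{lamperski}, finite termination is proved for a particular search over the discount factor. In \cite{perdomo,zhao}, iteration bounds are proved for two-loop methods, which bring the cost close to its optimum before every increase of the discount factor. In \cite{pang,lidong24,lidong}, the inner loop is removed: each increase of the scaling coefficient follows a single policy improvement, and any step-size that preserves stability is allowed. Following \cite{lidong}, we call this stabilizing PI (SPI). The main results of Li and Dong \cite[Thms. 4 and 6]{lidong} state that two data-driven SPI algorithms solve the COOT problem. Their proofs keep each virtual system stable, but do not show that the coefficient reaches one. The termination argument in \cite[Thm. 3]{pang} presupposes a positive lower bound on the increments. The difficulty is that an admissible step can make the cost arbitrarily large, after which the admissible intervals might shrink summably. Moreover, the proofs in \cite{lidong} discard observer errors, so in general they give exact tracking only in the limit of a late start of data collection.

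We settle these questions without modifying the SPI recursion. The contributions are the following:
(i). For stabilizable plants, positive definite weights and exact evaluation, the relative optimality gaps of every SPI run have an explicitly bounded sum (Theorem \ref{T1}). Unlike \cite{lamperski,perdomo,zhao}, this needs neither an inner loop nor a particular step-size rule;
(ii). Compared with \cite{pang,lidong24,lidong}, we give a necessary and sufficient step-size condition for termination on all such problems (Theorem \ref{T2}). We also give an iteration bound which, for fixed dimension, is tight up to a logarithmic factor for both explicit schemes of \cite{lidong} (Theorem \ref{T3});
(iii). Combining these results with known data-driven tools, we solve the COOT problem from noise-free data with exact tracking, a cost certificate and a bounded number of iterations (Theorem \ref{T4}). Only Assumptions 1--3 of \cite{lidong} are kept. Its bound on the leader's eigenvalues and its data rank hypotheses are removed.

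{\it Notations:}
$\|\cdot\|$, $\rho(\cdot)$, $\im(\cdot)$ and $(\cdot)^{\dagger}$ denote the Euclidean or spectral norm, the spectral radius, the range and the pseudoinverse. Symmetric matrices are compared in the semidefinite order, and $|x|_M^2=x^{\top}Mx$. The conjugate transpose is $(\cdot)^{\mathsf H}$. Logarithms are natural.

\section{Problem Formulation And Preliminaries}
The followers $i=1,\ldots,N$ and the leader obey
\begin{align}
x_i(t+1)&=A_ix_i(t)+B_iu_i(t),\nonumber\\
y_i(t)&=C_ix_i(t)+S_iu_i(t),\label{sys}\\
v(t+1)&=Ev(t),\qquad e_i(t)=y_i(t)+Fv(t),\nonumber
\end{align}
where $x_i\in\mathbb{R}^{n_i}$, $u_i\in\mathbb{R}^{m_i}$, $y_i\in\mathbb{R}^{n_y}$ and $v\in\mathbb{R}^{n_v}$. Follower $i$ measures $x_i$ and $y_i$ without noise and need not know $A_i,B_i,C_i,S_i$. The agents communicate over a directed graph. Its node $0$ is the leader, which supplies $E$, $F$ and $v(t)$ to its out-neighbors.

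\begin{assumption}\label{A1}
Each pair $(A_i,B_i)$ is stabilizable.
\end{assumption}
\begin{assumption}\label{A2}
For each $i$ and each eigenvalue $\lambda$ of $E$, the matrix $\left[\begin{smallmatrix}A_i-\lambda I&B_i\\C_i&S_i\end{smallmatrix}\right]$ has full row-rank.
\end{assumption}
\begin{assumption}\label{A3}
The graph has a spanning tree rooted at node $0$.
\end{assumption}

Under Assumption \ref{A2}, the regulator equations
\begin{equation}\label{reg}
X_iE=A_iX_i+B_iU_i,\qquad C_iX_i+S_iU_i+F=0
\end{equation}
have a solution \cite{huang04}. The errors $\bar x_i=x_i-X_iv$ and $\bar u_i=u_i-U_iv$ satisfy $\bar x_i(t+1)=A_i\bar x_i(t)+B_i\bar u_i(t)$ and $e_i=C_i\bar x_i+S_i\bar u_i$. For $Q_i>0$ and $R_i>0$, the cost
\[
V_i(t)=\sum_{s=t}^{\infty}\big(|\bar x_i(s)|_{Q_i}^2+|\bar u_i(s)|_{R_i}^2\big)
\]
has the minimum $|\bar x_i(t)|^2_{P_i^*}$, where $P_i^*$ is the stabilizing solution of the algebraic Riccati equation (ARE). The COOT problem is solved with accuracy $\varepsilon$ if, for all $i$, $e_i(t)\to0$ and $V_i(t)\le(1+\varepsilon)|\bar x_i(t)|^2_{P_i^*}$ from some finite time on.

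Until Section \ref{S5} we consider one follower and omit $i$. For $0<\gamma\le1$, the virtual system is
\begin{equation}\label{virt}
x^+=\gamma(Ax+Bu).
\end{equation}
The pair $(K,\gamma)$ is \emph{admissible} if $\Phi=\gamma(A-BK)$ is Schur. Its cost matrix $P(K,\gamma)$ is then the solution of
\begin{equation}\label{lyap}
P=Q_K+\Phi^{\top}P\Phi,\qquad Q_K:=Q+K^{\top}RK.
\end{equation}
By Assumption \ref{A1}, \eqref{virt} is stabilizable. Let $P_\gamma^*$ and $K_\gamma^*$ be its optimal cost matrix and gain, so that $P^*=P_1^*$, and put
\[
\Phi_\gamma=\gamma(A-BK^*_\gamma),\quad R_\gamma=R+\gamma^2B^{\top}P_\gamma^*B.
\]
The normalized optimal cost is $\kappa=\lambda_{\max}(Q^{-1}P^*)\ge1$. With $\nu=u+K_\gamma^*x$, system \eqref{virt} reads $x^+=\Phi_\gamma x+\gamma B\nu$, and the ARE gives
\begin{equation}\label{sq}
|x|_Q^2+|u|_R^2+|x^+|^2_{P_\gamma^*}=|x|^2_{P_\gamma^*}+|\nu|^2_{R_\gamma}.
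\end{equation}

\begin{lemma}\label{L1}({\it Policy improvement} \cite{hewer})
Let $(K,\gamma)$ be admissible and $P=P(K,\gamma)$. Define
\begin{align}
K^+&=\gamma^2(R+\gamma^2B^{\top}PB)^{-1}B^{\top}PA,\label{greedy}\\
D&=(K-K^+)^{\top}(R+\gamma^2B^{\top}PB)(K-K^+),\nonumber
\end{align}
and $\Phi_+=\gamma(A-BK^+)$. Then $(K^+,\gamma)$ is admissible, $P_\gamma^*\le P(K^+,\gamma)\le P-D$, and
\begin{gather}
P=D+Q_{K^+}+\Phi_+^{\top}P\Phi_+,\label{split}\\
|x|^2_{P-D-P_\gamma^*}=\min_{\nu}\big\{|\nu|^2_{R_\gamma}+|\Phi_\gamma x+\gamma B\nu|^2_{P-P_\gamma^*}\big\}.\label{bell}
\end{gather}
\end{lemma}

{\it Proof.}
The input $u=-K^+x$ minimizes $|x|_Q^2+|u|_R^2+|x^+|_P^2$, and the minimum is $|x|^2_{P-D}$. This is \eqref{split}, and subtracting \eqref{sq} gives \eqref{bell}. By \eqref{split}, $\Phi_+$ is Schur and $P-P(K^+,\gamma)=\sum_{t\ge0}(\Phi_+^t)^{\top}D\Phi_+^t\ge D$. The lower bound is the optimality of $P_\gamma^*$. $\Box$

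\section{Model-Based SPI With Arbitrary Step-Sizes}
An \emph{SPI run} starts from an admissible pair $(K_0,\gamma_0)$. Any $K_0$ qualifies if $\gamma_0$ is small. At step $k$, one evaluates $P_k=P(K_k,\gamma_k)$, obtains $K_{k+1}$ from \eqref{greedy}, and chooses any $\gamma_{k+1}$ with
\begin{equation}\label{adm}
\gamma_k\le\gamma_{k+1}\le1,\qquad \gamma_{k+1}\,\rho(A-BK_{k+1})<1.
\end{equation}
This is the framework of \cite[Lem. 4]{lidong}, continued by ordinary PI once $\gamma_k=1$. The \emph{relative gap} $d(K,\gamma)\in[0,1)$ is the least $d$ such that $(1-d)P(K,\gamma)\le P_\gamma^*$. We write $d_k=d(K_k,\gamma_k)$.

\subsection{A Potential That Stays Finite at the Stability Boundary}
Define the Gramian of the optimal closed loop and the potential
\begin{align}
\Gamma_\gamma&=\gamma^2\sum_{j\ge0}\Phi_\gamma^jBR_\gamma^{-1}B^{\top}(\Phi_\gamma^j)^{\top},\nonumber\\
\Psi(K,\gamma)&=\log\det\big(P(K,\gamma)^{-1}+\Gamma_\gamma\big).\label{pot}
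\end{align}
We will show that increasing $\gamma$ lowers $\Psi$ at a rate bounded independently of $K$, whereas a policy improvement raises $\Psi$ in proportion to the gap.

The range of $\Gamma_\gamma$ is the reachable subspace $\mathcal R$ of $(A,B)$. For $z\in\mathcal R$, the minimum energy is
\begin{equation}\label{energy}
\mathcal E_\gamma(z):=\min\Big\{\sum_{j\ge0}|\nu_j|^2_{R_\gamma}:z=\sum_{j\ge0}\Phi_\gamma^j\gamma B\nu_j\Big\}=z^{\top}\Gamma_\gamma^{\dagger}z.
\end{equation}
For every matrix $\Delta\ge0$,
\begin{equation}\label{env}
x^{\top}\Delta(I+\Gamma_\gamma\Delta)^{-1}x=\min_{z\in\mathcal R}\big\{|x-z|^2_\Delta+\mathcal E_\gamma(z)\big\}.
\end{equation}
The minimizer is $z=\Gamma_\gamma\Delta\xi$, where $\xi=(I+\Gamma_\gamma\Delta)^{-1}x=x-z$. To see this, put $z=\Gamma_\gamma p$. The objective is convex in $p$, and its gradient vanishes at $p=\Delta\xi$.

A dot denotes the derivative with respect to $\log\gamma^2$. Let $\mu_1,\ldots,\mu_n$ be the eigenvalues of $\Phi_\gamma$, and put
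\[
\ell(\gamma)=\log\det P_\gamma^*,\qquad \tau_\gamma=\sum_{j=1}^n\frac{1+|\mu_j|}{1-|\mu_j|}.
\]

\begin{lemma}\label{L2}
Under Assumption \ref{A1}, $P_\gamma^*$ and $\Gamma_\gamma$ are smooth on $(0,1]$, and:
(i). $P_\gamma^*$ is nondecreasing, $Q\le P_\gamma^*\le\kappa Q$, and $\tau_\gamma\le2n+4\dot\ell$;
(ii). $|z|^2_{P_\gamma^*}\le\mathcal E_\gamma(z)$ on $\mathcal R$, and $\Gamma_\gamma\le(P_\gamma^*)^{-1}$;
(iii). $\dot\Gamma_\gamma\ge-\dot\ell\,\Gamma_\gamma$.
\end{lemma}

{\it Proof.}
The linearization of the ARE is the map $X\mapsto X-\Phi_\gamma^{\top}X\Phi_\gamma$, which is invertible. Smoothness follows from the implicit function theorem, and differentiation gives $\dot P_\gamma^*=\sum_{t\ge1}(\Phi_\gamma^t)^{\top}P_\gamma^*\Phi_\gamma^t\ge0$. The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. Hence
\[
\dot\ell=\sum_{t\ge1}\big\|(P_\gamma^*)^{1/2}\Phi_\gamma^t(P_\gamma^*)^{-1/2}\big\|_{\rm F}^2\ge\sum_{j}\frac{|\mu_j|^2}{1-|\mu_j|^2}.
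\]
Since $\frac{1+r}{1-r}\le2+\frac{4r^2}{1-r^2}$ for $0\le r<1$, (i) follows.

The finite-horizon Gramians eventually have range $\mathcal R$ and increase to $\Gamma_\gamma$. Thus $\mathcal E_\gamma(z)$ is the infimum of $\sum_t|\nu(t)|^2_{R_\gamma}$ over the finite trajectories of \eqref{virt} with $x(-T)=0$ and $x(0)=z$. Summing \eqref{sq} gives
\begin{equation}\label{supply}
\mathcal E_\gamma(z)=|z|^2_{P_\gamma^*}+\inf\sum_{t=-T}^{-1}\big(|x(t)|_Q^2+|u(t)|_R^2\big).
\end{equation}
This proves the first claim of (ii). That claim says $\Gamma_\gamma^{1/2}P_\gamma^*\Gamma_\gamma^{1/2}\le I$, which is equivalent to the second.

Let $\gamma'>\gamma$. Multiplying a trajectory for $\gamma$ by $(\gamma'/\gamma)^t$, $t\le0$, gives a trajectory for $\gamma'$ with the same endpoints and no larger cost. So the infimum in \eqref{supply} is nonincreasing in $\gamma$. Moreover, $P_{\gamma'}^*\ge P_\gamma^*$ implies $P_{\gamma'}^*\le cP_\gamma^*$ with $c=e^{\ell(\gamma')-\ell(\gamma)}\ge1$. Therefore $\mathcal E_{\gamma'}\le c\,\mathcal E_\gamma$ on $\mathcal R$, that is, $\Gamma_{\gamma'}\ge c^{-1}\Gamma_\gamma$. Letting $\gamma'-\gamma\to0$ proves (iii). $\Box$

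\subsection{Effect of the Step-Size}
\begin{lemma}\label{L3}
Under Assumption \ref{A1}, for every admissible $(K,\gamma)$, the derivative of $\Psi$ at fixed $K$ satisfies
\begin{equation}\label{lip}
\dot\Psi(K,\gamma)\ge-14n^2-29n\,\dot\ell(\gamma).
\end{equation}
\end{lemma}

{\it Proof.}
Both sides are invariant under a constant change of state coordinates. We may therefore assume that $P(K,\gamma)=I$ at the given $\gamma$. Then $\Phi=\gamma(A-BK)$ has $\|\Phi\|\le1$, and $\Delta:=I-P_\gamma^*$ satisfies $0\le\Delta\le I$. Put $G=\sum_{t\ge0}(\Phi^t)^{\top}\Phi^t$. Differentiating \eqref{lyap} gives $\dot P=G-I\le G$. By Lemma \ref{L2}(iii),
\[
\dot\Psi=\tr\big[(I+\Gamma_\gamma)^{-1}(\dot\Gamma_\gamma-\dot P)\big]\ge-n\dot\ell-\tr\big[(I+\Gamma_\gamma)^{-1}G\big].
\]
In view of Lemma \ref{L2}(i), it suffices to prove
\begin{equation}\label{key}
\tr\big[(I+\Gamma_\gamma)^{-1}G\big]\le7n\tau_\gamma.
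\end{equation}

Consider the Blaschke product of the optimal poles,
\[
\beta(s)=\prod_{j=1}^n\frac{s-\mu_j}{1-\bar\mu_js}=\sum_{l\ge0}\beta_ls^l,
\]
and put $\Theta=\beta(\Phi)$. The coefficients $\beta_l$ are real and decay geometrically, and $|\beta|=1$ on the unit circle. By the Cayley--Hamilton theorem, $\beta(\Phi_\gamma)=0$.

{\it Step 1: bounds on $\Theta$.} For one factor $T=(\Phi-\mu I)(I-\bar\mu\Phi)^{-1}$ and any Hermitian $X$, direct expansion gives
\[
X-T^{\mathsf H}XT=(1-|\mu|^2)\,\Xi^{\mathsf H}(X-\Phi^{\top}X\Phi)\,\Xi,
\]
where $\Xi=(I-\bar\mu\Phi)^{-1}$ and $\|\Xi\|\le1/(1-|\mu|)$. Taking $X=I$ shows $\|T\|\le1$. Taking $X=G$ shows $0\le G-T^{\mathsf H}GT\le\frac{1+|\mu|}{1-|\mu|}I$. Telescoping over the $n$ factors yields
\begin{equation}\label{J}
\|\Theta\|\le1,\qquad 0\le J:=G-\Theta^{\top}G\Theta\le\tau_\gamma I.
\end{equation}

{\it Step 2: the energy needed to reach $\Theta w$.} Let $\tilde K=K_\gamma^*-K$, so that $\Phi=\Phi_\gamma+\gamma B\tilde K$. Summing \eqref{sq} along the closed loop of $K$ gives, for every $w$,
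\begin{equation}\label{gap}
|w|^2_\Delta=\sum_{t\ge0}|\tilde K\Phi^tw|^2_{R_\gamma}.
\end{equation}
Set $\beta_l=0$ for $l<0$, and define $\nu_j=\sum_{t\ge0}\beta_{j+t+1}\tilde K\Phi^tw$ for all $j\in\mathbb Z$. Since $\Phi^l-\Phi_\gamma^l=\sum_{j=0}^{l-1}\Phi_\gamma^j\gamma B\tilde K\Phi^{l-1-j}$,
\[
z:=\Theta w=\big(\beta(\Phi)-\beta(\Phi_\gamma)\big)w=\sum_{j\ge0}\Phi_\gamma^j\gamma B\nu_j\in\mathcal R.
\]
Parseval's identity and \eqref{gap} give $\sum_{j\in\mathbb Z}|\nu_j|^2_{R_\gamma}=|w|^2_\Delta$. Also $\nu_{-1-t}=\tilde K\Phi^tz$ for $t\ge0$, so the terms with $j<0$ sum to $|z|^2_\Delta$. Therefore
\[
\mathcal E_\gamma(z)\le|w|^2_\Delta-|z|^2_\Delta.
\]
By Lemma \ref{L2}(ii) and $P_\gamma^*+\Delta=I$, this implies $\|\Theta w\|^2\le|w|^2_\Delta$. As $w$ is arbitrary, $\Theta^{\top}\Theta\le\Delta\le I$. Inserting these bounds in the last display gives
\begin{equation}\label{reach}
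\mathcal E_\gamma(z)\le\|w\|^2-\|\Theta z\|^2,\qquad z=\Theta w.
\end{equation}

{\it Step 3: proof of \eqref{key}.} Put $\Omega_1=I-\Theta\Theta^{\top}$ and $\Omega_2=I-\Theta^{\top}\Theta$. Both lie between $0$ and $I$. Given $x$, choose $w=\Theta^{\top}x$, so that $z=x-\Omega_1x$ and $x^{\top}z=\|w\|^2$. Formula \eqref{env}, with $I$ in place of $\Delta$, and \eqref{reach} give
\begin{align*}
x^{\top}(I+\Gamma_\gamma)^{-1}x&\le\|x-z\|^2+\|w\|^2-\|\Theta z\|^2\\
&=|x|^2_{\Omega_1}+|z|^2_{\Omega_2}\le3|x|^2_{\Omega_1}+2|x|^2_{\Omega_2}.
\end{align*}
Now $\tr(\Omega_1G)=\tr J$. Since $\Theta\Omega_2\Theta^{\top}=\Omega_1-\Omega_1^2\le\Omega_1$,
\[
\tr(\Omega_2G)=\tr(\Omega_2J)+\tr(\Theta\Omega_2\Theta^{\top}G)\le2\tr J.
\]
The left side of \eqref{key} is thus at most $7\tr J$, and \eqref{J} completes the proof. $\Box$

\subsection{Effect of the Policy Improvement And Convergence}
\begin{lemma}\label{L4}
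Under Assumption \ref{A1}, every admissible $(K,\gamma)$ satisfies
\[
\Psi(K^+,\gamma)-\Psi(K,\gamma)\ge d(K,\gamma)/(15\kappa).
\]
\end{lemma}

{\it Proof.}
Write $\Gamma=\Gamma_\gamma$, $P=P(K,\gamma)$, $\Delta=P-P_\gamma^*$ and $W=\Delta(I+\Gamma\Delta)^{-1}$. Define $\hat P,\hat\Delta,\hat W$ in the same way from $K^+$. By Lemma \ref{L1} and \eqref{env}, $0\le\hat W\le W$. Let $g$ be the increase of $\Psi$, and put $\eta=e^g-1$. The eigenvalues of $(P^{-1}+\Gamma)^{-1}(\hat P^{-1}+\Gamma)$ are at least one and have product $e^g$. Hence
\begin{equation}\label{eta}
0\le\hat P^{-1}-P^{-1}\le\eta(P^{-1}+\Gamma)\le\eta(\hat P^{-1}+\Gamma).
\end{equation}

We first show that
\begin{equation}\label{lin}
\hat W\le\Phi_\gamma^{\top}W\Phi_\gamma.
\end{equation}
Given $x$, let $z$ be the minimizer in \eqref{env} at the point $\Phi_\gamma x$. Separating the term $j=0$ of the optimal representation in \eqref{energy} gives $z=\Phi_\gamma z'+\gamma B\nu$ with $z'\in\mathcal R$ and $\mathcal E_\gamma(z')+|\nu|^2_{R_\gamma}\le\mathcal E_\gamma(z)$. Use $\hat P\le P-D$, and apply \eqref{bell} at $x-z'$ with input $-\nu$. Then
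\[
|x|^2_{\hat W}\le|x-z'|^2_{\hat\Delta}+\mathcal E_\gamma(z')\le|\Phi_\gamma x-z|^2_\Delta+\mathcal E_\gamma(z)=|\Phi_\gamma x|^2_W,
\]
which is \eqref{lin}.

Next we bound $W-\hat W$. Given $x$, put $\xi=(I+\Gamma\Delta)^{-1}x$ and $\hat\xi=(I+\Gamma\hat\Delta)^{-1}x$. We have $W-\hat W=(I+\hat\Delta\Gamma)^{-1}(P-\hat P)(I+\Gamma\Delta)^{-1}$, so
\begin{equation}\label{diff}
|x|^2_{W-\hat W}=(\hat P\hat\xi)^{\top}(\hat P^{-1}-P^{-1})(P\xi).
\end{equation}
Let $q=|\Delta\xi|^2_\Gamma=\mathcal E_\gamma(x-\xi)$, so that $|x|_W^2=|\xi|^2_\Delta+q$. Lemma \ref{L2}(ii) gives $|P\xi|^2_\Gamma\le2q+2|\xi|^2_{P_\gamma^*}$ and $|\xi|^2_{P_\gamma^*}\le2|x|^2_{P_\gamma^*}+2q$. Consequently,
\[
|P\xi|^2_{P^{-1}+\Gamma}\le|\xi|^2_\Delta+2q+3|\xi|^2_{P_\gamma^*}\le8|x|_W^2+6|x|^2_{P_\gamma^*}.
\]
The same bound holds for $|\hat P\hat\xi|^2_{\hat P^{-1}+\Gamma}$, because $\hat W\le W$. Let $\omega$ be the least number with $W\le\omega P_\gamma^*$. By \eqref{eta}--\eqref{diff} and the Cauchy--Schwarz inequality,
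\[
W-\Phi_\gamma^{\top}W\Phi_\gamma\le\eta(8\omega+6)P_\gamma^*\le\eta\kappa(8\omega+6)Q.
\]
Summing along $\Phi_\gamma$ and using $\sum_{t\ge0}(\Phi_\gamma^t)^{\top}Q\Phi_\gamma^t\le P_\gamma^*$, we get $\omega\le\eta\kappa(8\omega+6)$.

Finally, let $d=d(K,\gamma)$, and choose $x\ne0$ with $\Delta x=\frac{d}{1-d}P_\gamma^*x$. By \eqref{env} and Lemma \ref{L2}(ii),
\[
|x|^2_W\ge\min_{z\in\mathbb R^n}\big\{|x-z|^2_\Delta+|z|^2_{P_\gamma^*}\big\}=d\,|x|^2_{P_\gamma^*}.
\]
Thus $\omega\ge d$, and $\eta\kappa\ge d/(8d+6)\ge d/14$. It follows that $g\ge\log(1+d/(14\kappa))\ge d/(15\kappa)$. $\Box$

\begin{theorem}\label{T1}
Under Assumption \ref{A1}, every SPI run satisfies
\begin{equation}\label{sum}
\sum_{k=0}^{\infty}d_k\le15\kappa L,\quad L:=\log\det(2Q^{-1}P_0)+29n^2\log\frac{\kappa}{\gamma_0}.
\end{equation}
In particular, $P_k\le2P^*_{\gamma_k}$ for all but at most $30\kappa L$ indices $k$. Moreover, $P_k\to P^*_{\gamma_\infty}$ and $K_k\to K^*_{\gamma_\infty}$, where $\gamma_\infty=\lim_k\gamma_k$.
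\end{theorem}

{\it Proof.}
The pair $(K_{k+1},\gamma)$ is admissible for all $\gamma\in[\gamma_k,\gamma_{k+1}]$. Apply Lemma \ref{L4} at $\gamma_k$, integrate \eqref{lip} over this interval, and sum over $k<M$. Since $\ell(1)-\ell(\gamma_0)\le n\log\kappa$,
\begin{align*}
\frac1{15\kappa}\sum_{k<M}d_k\le{}&\Psi(K_M,\gamma_M)-\Psi(K_0,\gamma_0)\\
&+28n^2\log(1/\gamma_0)+29n^2\log\kappa.
\end{align*}
Both $P_M^{-1}$ and $\Gamma_{\gamma_M}$ are at most $Q^{-1}$, and $\Psi(K_0,\gamma_0)\ge-\log\det P_0$. This proves \eqref{sum}, so at most $30\kappa L$ indices have $d_k>1/2$. Since $d_k\to0$ and $P^*_{\gamma_k}\le P_k\le P^*_{\gamma_k}/(1-d_k)$, the limits follow from continuity and \eqref{greedy}. $\Box$

\begin{remark}
The bound \eqref{sum} does not depend on the step-sizes, although a single step can make $P_k$ arbitrarily large (Section \ref{S6}). Three ingredients of the proof are classical: the required-supply identity \eqref{supply} \cite{willems}, the linearization of the Riccati flow behind \eqref{lin} \cite{callier}, and Blaschke products of contractions \cite{nagy}. To our knowledge, the potential \eqref{pot} and the gain-independent estimate \eqref{lip} are new.
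\end{remark}

\section{Step-Size Selection And Iteration Bounds}
Let $Q_R=\mathrm{diag}\{Q,R\}$, and let
\begin{equation}\label{H}
H_k=Q_R+\gamma_k^2[A,B]^{\top}P_k[A,B]
\end{equation}
be the $Q$-function matrix. Given fractions $a_k\in(0,1)$, update
\begin{equation}\label{rule}
\gamma_{k+1}=\min\Big\{1,\ \gamma_k+a_k\gamma_k\big(\sqrt{1+b_k}-1\big)\Big\},
\end{equation}
with one of the following choices of $b_k$. A zero denominator means $\gamma_{k+1}=1$. Each scheme has a constant $\bar\kappa\ge\kappa$, used only in the analysis.

{\bf Scheme 0.} $b_k=[\gamma_k\rho(A-BK_{k+1})]^{-2}-1$, and $\bar\kappa=\kappa$.

{\bf Scheme 1.} $b_k=\lambda_{\min}(Q_{K_{k+1}})/\|P_k-Q_{K_{k+1}}\|$, and $\bar\kappa=\|P^*\|/\lambda_{\min}(Q)$.

{\bf Scheme 2.} $b_k=\lambda_{\min}(Q_R)/\|H_k-Q_R\|$, and $\bar\kappa=\|Q_R+[A,B]^{\top}P^*[A,B]\|/\lambda_{\min}(Q_R)$.

In Scheme 0, $a_k$ is the fraction that is used of the whole interval allowed by \cite[Lem. 4]{lidong}. For constant $a_k$, Schemes 1 and 2 are the explicit schemes of \cite{lidong}.

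\begin{lemma}\label{L5}
Each scheme satisfies \eqref{adm}, and its $b_k$ is at most that of Scheme 0. If $d_k\le1/2$, then
\begin{equation}\label{prog}
\gamma_{k+1}\ge\min\{1,\ \gamma_ke^{a_k/(6\bar\kappa)}\}.
\end{equation}
\end{lemma}

{\it Proof.}
Put $M_k=\gamma_k^2(A-BK_{k+1})^{\top}P_k(A-BK_{k+1})$. By \eqref{split}, $M_k\le P_k-Q_{K_{k+1}}$, so $b_kM_k\le Q_{K_{k+1}}$ in Scheme 1. In Scheme 2, the same inequality follows from $b_k(H_k-Q_R)\le Q_R$ by congruence with $[I,-K_{k+1}^{\top}]^{\top}$. In both cases $(1+b_k)M_k\le P_k$, whence $\gamma_k\sqrt{1+b_k}\,\rho(A-BK_{k+1})\le1$. This proves the comparison with Scheme 0, and \eqref{adm} follows from $a_k<1$. If a denominator vanishes, then $\rho(A-BK_{k+1})=0$ and the claims are immediate.

If $d_k\le1/2$, then $P_k\le2P^*$, and $b_k\ge1/(2\bar\kappa)$ in Schemes 1 and 2. This also holds in Scheme 0, because $M_k\le P_k-Q\le(1-\frac1{2\kappa})P_k$. Hence $\sqrt{1+b_k}-1\ge1/(5\bar\kappa)$. Since $\log(1+s)\ge5s/6$ on $[0,1/5]$, \eqref{prog} follows. $\Box$

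\begin{theorem}\label{T2}
Fix one of the three schemes and a sequence $a_k\in(0,1)$. SPI reaches $\gamma_k=1$ in finitely many steps, for every stabilizable plant, all positive definite weights and every admissible start, if and only if $\sum_ka_k=\infty$. Sufficiency also holds when the $a_k$ are chosen during the run.
\end{theorem}

{\it Proof.}
By Theorem \ref{T1}, \eqref{prog} holds for all but finitely many $k$. This proves sufficiency.

Suppose that $\sum_ka_k<\infty$, so that $\theta=\prod_k(1-a_k)>0$. Take $A=2$, $B=\delta$, $Q=R=1$, $K_0=0$ and $\gamma_0=1/4$. Put $\bar\gamma=1/2-\theta/8$ and $p=2/(1-4\bar\gamma^2)$. Choose $\delta\in(0,1)$ such that $2\delta p\le1$ and $c:=1/(2-\delta)\le1/2+\theta/8$.

We show by induction that $\gamma_k\le\bar\gamma$ and $0\le K_k\le1$. If this holds up to $k$, then $P_k\le p$ and $0\le K_{k+1}\le2\delta p\le1$. By Lemma \ref{L5}, $\gamma_{j+1}-\gamma_j\le a_j(c-\gamma_j)$ for all $j\le k$. Thus $c-\gamma_{k+1}\ge\theta(c-1/4)\ge\theta/4$, which gives $\gamma_{k+1}\le\bar\gamma$. The run therefore never terminates. In fact $A-BK_k\ge2-\delta>1$, so no iterate stabilizes this controllable plant. $\Box$

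\begin{theorem}\label{T3}
(i). Under Assumption \ref{A1}, use any of the three schemes with $0<a\le a_k<1$, and put
\begin{equation}\label{kbar}
\bar k=\lfloor30\kappa L\rfloor+\Big\lceil\frac{6\bar\kappa}{a}\log\frac1{\gamma_0}\Big\rceil.
\end{equation}
Then, for all $j\ge0$, $\gamma_{\bar k+j}=1$ and $P^*\le P_{\bar k+j}\le(1+e^{-j/\kappa})P^*$.

(ii). There are controllable plants with $n=2$, $m=1$ and arbitrarily large $\kappa$ on which Schemes 1 and 2, with $a_k=a$, $K_0=0$ and $\gamma_0=1/8$, need at least $\kappa/(3a)$ steps to reach $\gamma_k=1$. On these plants, $\bar k=O(\kappa\log\kappa+\kappa/a)$.
\end{theorem}

{\it Proof.}
(i). At most $\lfloor30\kappa L\rfloor$ indices have $d_k>1/2$. By \eqref{prog}, the number of indices with $d_k\le1/2$ and $\gamma_k<1$ is at most the second term of \eqref{kbar}. So some $k\le\bar k$ has $\gamma_k=1$ and $P_k\le2P^*$. From then on, \eqref{bell} with $\nu=0$ gives
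\begin{equation}\label{contr}
P_{k+1}-P^*\le P_k-D_k-P^*\le\Phi_1^{\top}(P_k-P^*)\Phi_1,
\end{equation}
where $D_k$ is the matrix $D$ of Lemma \ref{L1} at step $k$. Since $\Phi_1^{\top}P^*\Phi_1\le P^*-Q\le(1-1/\kappa)P^*$, (i) follows.

(ii). For $0<\delta\le1$, take
\[
A=\begin{bmatrix}0&4\\4&0\end{bmatrix},\quad B=\begin{bmatrix}\delta\\0\end{bmatrix},\quad Q=I,\quad R=1.
\]
The deadbeat gain $[0,4/\delta]$ shows that $\kappa\le273/\delta^2$. If $\gamma\ge1/2$, every bounded trajectory of \eqref{virt} satisfies $x(0)=-\sum_{t\ge0}(\gamma A)^{-t-1}\gamma Bu(t)$. By the Cauchy--Schwarz inequality,
\[
\sum_{t\ge0}u(t)^2\ge\frac{16\gamma^2-1}{\gamma^2\delta^2}\|x(0)\|^2\ge\frac{12}{\delta^2}\|x(0)\|^2.
\]
Hence $\kappa\ge12/\delta^2$, and $\lambda_{\min}(P_k)\ge12/\delta^2$ whenever $\gamma_k\ge1/2$.

In both schemes the numerator of $b_k$ is one. Let $x$ be a unit vector with $K_{k+1}x=0$. Then both denominators are at least $\gamma_k^2|Ax|^2_{P_k}\ge16\gamma_k^2\lambda_{\min}(P_k)$. By convexity in $a$, \eqref{rule} gives $\gamma_{k+1}^2\le\gamma_k^2(1+ab_k)$, so
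\[
\gamma_{k+1}^2-\gamma_k^2\le a/(16\lambda_{\min}(P_k)).
\]
As $P_k\ge I$, the first iterate with $\gamma_k^2\ge1/4$ has $\gamma_k^2\le5/16$. Each later increment is at most $a\delta^2/192$. At least $132/(a\delta^2)\ge\kappa/(3a)$ steps are therefore needed. Finally, $P_0=\frac43I$ and $\bar\kappa\le1+17\kappa$, which gives the order of $\bar k$. $\Box$

\begin{remark}
Theorem \ref{T2} shows that the termination claim in \cite[Thm. 3]{pang} needs a condition on the steps, and identifies that condition. The fractions need not stay away from one. The lower bound in Theorem \ref{T3} concerns Schemes 1 and 2 only, and we do not claim that \eqref{kbar} is tight for Scheme 0.
\end{remark}

\section{Data-Driven COOT By $Q$-Learning}\label{S5}
\subsection{Data Collection And Policy Evaluation}
Each follower runs the following online experiment, which comes from \cite{waarde}; see \cite{gramlich,shakouri} for stabilizable plants. We again omit $i$. Fix any gain $K^{\rm in}$ and any $\delta>0$. At time $t$, consider the $m+1$ inputs $-K^{\rm in}x(t)+\delta w$, where $w$ is zero or a standard unit vector. Apply one for which $(x(t),u(t))$ is linearly independent of the earlier state-input pairs. If there is none, stop and set $t_f=t$.

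Let $\mathcal X_-$, $\mathcal X_+$, $\mathcal U$ and $\mathcal Y$ have the columns $x(t)$, $x(t+1)$, $u(t)$ and $y(t)$, for $0\le t<t_f$. Put $\mathcal S=\im\mathcal X_-$, and let the columns of $O$ be an orthonormal basis of $\mathcal S$.

\begin{lemma}\label{L6}
The experiment stops at $t_f=\dim\mathcal S+m\le n+m$, and its state-input pairs form a basis of $\mathcal S\times\mathbb R^m$. The state remains in $\mathcal S$ under all later inputs. Under Assumption \ref{A1}, the restricted problem
\[
(A_s,B_s,Q_s,R)=(O^{\top}AO,\ O^{\top}B,\ O^{\top}QO,\ R)
\]
is stabilizable, and its optimal cost matrix is $O^{\top}P^*O$.
\end{lemma}

{\it Proof.}
Each step raises the dimension of the span of the pairs by one, so the experiment stops. At time $t_f$, all $m+1$ candidate pairs lie in this span. The span thus contains $\{0\}\times\mathbb R^m$ and equals $\mathcal S\times\mathbb R^m$, and $x(t_f)\in\mathcal S$. Hence $A\mathcal S+\im B=\im\mathcal X_+\subseteq\mathcal S$. It follows that $(A-BK)O=O(A_s-B_sKO)$ for every $K$, which proves stabilizability. From initial states in $\mathcal S$, the two problems have the same trajectories and costs. $\Box$

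If $(A,B)$ is controllable, then $\mathcal S=\mathbb R^n$. If $\mathcal S=\{0\}$, no feedback is needed and the iteration is skipped. From now on, $K_k$, $P_k$, $H_k$, $Q_R$, $\kappa$ and $\bar k$ refer to the restricted problem. Its $\kappa$ is at most that of the full problem. Define
\[
Z=\begin{bmatrix}O^{\top}\mathcal X_-\\ \mathcal U\end{bmatrix},\qquad Z_k=\begin{bmatrix}I\\-K_k\end{bmatrix}O^{\top}\mathcal X_+.
\]
By Lemma \ref{L6}, $Z$ is square and invertible. As in \cite{lopez}, we evaluate a policy by the matrix equation
\begin{equation}\label{data}
Z^{\top}HZ=Z^{\top}Q_RZ+\gamma_k^2Z_k^{\top}HZ_k.
\end{equation}
It is equivalent to $H=Q_R+\gamma_k^2\Pi_k^{\top}H\Pi_k$, where
\[
\Pi_k=Z_kZ^{-1}=[I,-K_k^{\top}]^{\top}[A_s,B_s].
\]
Since $\rho(\Pi_k)=\rho(A_s-B_sK_k)$, the solution is unique for an admissible pair, and substitution shows that it is \eqref{H}. In terms of its blocks,
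\begin{equation}\label{upd}
\begin{aligned}
P_k&=[I,-K_k^{\top}]H_k[I,-K_k^{\top}]^{\top},\quad K_{k+1}=H_{k,22}^{-1}H_{k,21},\\
D_k&=(K_k-K_{k+1})^{\top}H_{k,22}(K_k-K_{k+1}).
\end{aligned}
\end{equation}
All three schemes can therefore be run from the data.

\subsection{Observer And Regulator Equations}
The leader's information is relayed along a tree that the agents select online, an elementary form of the freshness rule in \cite{mitra}. Initially only node $0$ is marked as informed, with $(E_0,F_0,\zeta_0)=(E,F,v)$. When follower $i$ first has an informed in-neighbor, it fixes one such neighbor $j$ and from then on sets
\begin{equation}\label{obs}
(E_i,F_i,\zeta_i)(t+1)=\big(E_j(t),\ F_j(t),\ E_j(t)\zeta_j(t)\big).
\end{equation}
It marks itself as informed after its first update. By Assumption \ref{A3} and induction on the distance from node $0$, all followers are informed by time $N$. Every informed follower has $(E_i,F_i,\zeta_i(t))=(E,F,v(t))$.

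As in \cite{jiao}, an informed follower solves
\begin{equation}\label{regdata}
\mathcal X_+\Lambda=\mathcal X_-\Lambda E,\qquad \mathcal Y\Lambda+F=0
\end{equation}
for $\Lambda$, and sets $X=\mathcal X_-\Lambda$ and $U=\mathcal U\Lambda$.

\begin{lemma}\label{L7}
Under Assumption \ref{A2}, \eqref{regdata} is solvable. Each solution gives a solution of \eqref{reg} with $\im X\subseteq\mathcal S$.
\end{lemma}

{\it Proof.}
The second claim follows from $\mathcal X_+=A\mathcal X_-+B\mathcal U$ and $\mathcal Y=C\mathcal X_-+S\mathcal U$. For the first, take any solution $(X,U)$ of \eqref{reg}. Let $A'$ and $X'$ be the maps induced by $A$ and $X$ modulo $\mathcal S$. Then $X'E=A'X'$. For every eigenvalue $\lambda$ of $E$, the matrix $[A-\lambda I,B]$ is onto, so $A'-\lambda I$ is invertible. Hence $X'=0$. The columns of $[X^{\top},U^{\top}]^{\top}$ thus lie in $\mathcal S\times\mathbb R^m$, and Lemma \ref{L6} provides $\Lambda$. $\Box$

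\subsection{SPI-Based COOT Algorithm}
\begin{algorithm}[!h]
\caption{SPI-Based $Q$-Learning for Follower $i$}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} Choose any $K^{\rm in}$, $\delta>0$, $a,\varepsilon\in(0,1)$, and one of Schemes 0--2. Start the relay \eqref{obs}.
\STATE {\bf Data-collection:} Run the experiment from $t=0$. Set $K_0=K^{\rm in}O$, $\gamma_0=1/(1+2\|\Pi_0\|)$ and $k=0$.
\STATE Solve \eqref{data}, and compute $P_k$, $K_{k+1}$ and $D_k$ by \eqref{upd}.
\STATE If $\gamma_k=1$ and $D_k\le\varepsilon Q_s$, go to Step 6.
\STATE Choose any $a_k\in[a,1)$ and apply \eqref{rule}. Set $k\leftarrow k+1$ and go to Step 3.
\STATE Once informed, obtain $(X_i,U_i)$ from \eqref{regdata}.
\STATE {\bf Control phase:} Apply $u_i=-K_kO^{\top}(x_i-X_i\zeta_i)+U_i\zeta_i$.
\end{algorithmic}
\end{algorithm}

Any input may be applied between the experiment and the control phase.

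\begin{theorem}\label{T4}
Under Assumptions \ref{A1}--\ref{A3}, let each follower of \eqref{sys} run Algorithm \ref{alg} with noise-free data, from any initial state and any initial gain. Then, for each follower:
(i). at most $n_i+m_i$ transitions are used;
(ii). the iteration stops at an index $k\le\bar k+\lceil\kappa\log(\kappa/\varepsilon)\rceil$, with $\bar k$ given by \eqref{kbar};
(iii). $e_i(t)\to0$ exponentially;
(iv). $V_i(t)\le(1+\varepsilon)|\bar x_i(t)|^2_{P_i^*}$ throughout the control phase.
Thus the COOT problem is solved with accuracy $\varepsilon$.
\end{theorem}

{\it Proof.}
Lemma \ref{L6} gives (i). The initial pair is admissible, so Steps 3--5 generate an SPI run for the restricted problem. Write $P_s^*=O^{\top}P_i^*O$. At the index stated in (ii), Theorem \ref{T3} and Lemma \ref{L1} give $\gamma_k=1$ and
\[
D_k\le P_k-P_s^*\le(\varepsilon/\kappa)P_s^*\le\varepsilon Q_s.
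\]
This proves (ii).

At the stopping index, $A_s-B_sK_k$ is Schur. Inequality \eqref{contr} gives $P_k-P_s^*\le\varepsilon Q_s+\Phi_1^{\top}(P_k-P_s^*)\Phi_1$. Summing along $\Phi_1$ yields $P_k\le(1+\varepsilon)P_s^*$.

In the control phase $\zeta_i=v$. By Lemmas \ref{L6} and \ref{L7}, $\bar x_i=O\xi$ for some $\xi$, and $\bar u_i=-K_k\xi$. Hence $\xi(t+1)=(A_s-B_sK_k)\xi(t)$. This proves (iii), and $V_i(t)=|\xi(t)|^2_{P_k}$ gives (iv). $\Box$

\begin{remark}
Theorems 4 and 6 of \cite{lidong} additionally assume $\rho(E)\le1$, an observer gain chosen from the spectrum of the graph, and a data rank condition. That condition needs at least $(n_i+m_i)(n_i+m_i+1)/2$ transitions, and it requires the quadratic monomials in $\zeta_i$ to be linearly independent along the data. For a leader made of a constant $v_1$ and a rotation $(v_2,v_3)$, both $v_1^2$ and $v_2^2+v_3^2$ are constant, so the condition fails once the observer is exact. Theorem \ref{T4} has no such hypothesis, and its tracking error tends to zero for every $\varepsilon$.
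\end{remark}

\begin{remark}
The experiment, the relay and equations \eqref{data} and \eqref{regdata} are adapted from the cited works. The new input to Theorem \ref{T4} is the analysis in Theorems \ref{T1}--\ref{T3}. The data determine $(A_s,B_s)$, so we do not claim to use less information than identification on $\mathcal S$. Noise and rounding errors are not treated.
\end{remark}

\section{Examples}\label{S6}
The following examples are computed in closed form.

{\it A step close to the boundary.} Let $A=2$, $B=Q=R=1$, $K_0=0$ and $\gamma_0=1/4$. Then $P_0=4/3$ and $K_1=2/13$, so every $\gamma_1\in[1/4,13/24)$ is admissible. As $\gamma_1\uparrow13/24$, $P_1\to\infty$. Hence $P_k$ has no bound that is uniform over the runs, whereas $\Psi$ stays bounded. The next improvement gives $K_2\to2$, which is the deadbeat gain.

{\it The fraction $a_k=1$.} This value is permitted in \cite{lidong}, but it has to be excluded. For the same plant, start from $K_0=K^*_{\gamma_0}$ with $\gamma_0$ so small that $2-K_0>1$. Then $K_1=K_0$, and Scheme 1 has $1+b_0=[\gamma_0(2-K_0)]^{-2}$. With $a_0=1$ we get $\gamma_1(2-K_1)=1$, and \eqref{lyap} has no solution.

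{\it The network simulated in \cite{lidong}.} There $n_i=n_v=2$ and $m_i=1$. The rank conditions of \cite{lidong} require $15$ and $9$ transitions for its two algorithms, collected after the observer has settled. Algorithm \ref{alg} uses $3$, starting at $t=0$.

\section{Conclusion}
For stabilizable plants with positive definite weights and exact evaluation, one policy improvement per step keeps the total relative gap of SPI bounded, whatever admissible step-sizes are chosen. This gives an exact step-size condition for termination, and an iteration bound that is nearly tight in the normalized optimal cost for the two schemes of Li and Dong. With noise-free data, it yields a COOT algorithm with exact tracking and a certified cost. We leave open whether Scheme 0 has a sublinear bound in $\kappa$ for all fractions bounded below.

\end{document}
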